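# Coherent sets by likelihood: the isoperimetric limit of DBMR for volume-preserving maps and a linear Cheeger inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Bayesian Model Reduction (DBMR) fits a stochastic matrix with $r$ latent states to transition data and has been proposed as a way of finding coherent sets. We determine which sets its optimal solutions find and how much data they need. Consider a volume-preserving map observed with vanishing noise, on $m$ boxes much smaller than the noise. We prove that the DBMR optimizers approach partitions into $r$ sets of equal volume that minimize a dynamic perimeter. This holds for all optimizers if and only if the number of samples per box tends to infinity, however slowly. If that number diverges but stays below $\frac15\log m$, the unregularized spectral approach degenerates.

We also give a bound for arbitrary data. Every stochastic matrix of rank at most $r$ that reproduces the output marginal and gains $\log r-\delta$ in log-likelihood per sample can be rounded to $r$ coherent pairs whose leakage and imbalance total at most $50\delta$. A converse holds up to a logarithmic factor.

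**MSC classification:** 37M10, 49J45, 62H30, 62M05, 65F55.

## 1 Introduction

### 1.1 Motivation and contributions

Reducing a data matrix to low rank requires a loss function, and this choice decides which structures survive. For transition matrices that describe transport, the structures of interest are *coherent sets*: groups of states that travel together and exchange little mass with their surroundings [FSM10]. The classical approach uses the Frobenius norm, that is, a truncated singular value decomposition (SVD) followed by clustering. For small noise it leads to the dynamic Laplacian. This operator is the spectral relaxation of a geometric problem, namely to cut the domain along interfaces that remain small under the dynamics [Fro15]. The two are linked by Cheeger inequalities, which lose a square root.

Polzin, Klebanov, Nüsken and Koltai [PKNK23] proposed to find coherent sets by likelihood instead, using the DBMR method of [GH17]. They bound the Frobenius error by the Kullback–Leibler error, with an a priori constant that grows with the number of states. They leave open why DBMR favors large sets, whether it needs less data than the SVD, and how inputs and outputs can be treated symmetrically. Behind all three questions is a more basic one: which coherence problem does the likelihood solve? We make two main contributions.

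(i) For a fixed volume-preserving map with vanishing noise that is resolved by the grid, we show that DBMR solves a dynamic isoperimetric problem with equal volumes, rather than a relaxation of it (Theorem 5). The output sets converge to the images of the input sets. With $m$ boxes and $S$ samples, the exact condition is $S/m\to\infty$. The unregularized SVD fails in the range $m\ll S\le\frac15m\log m$ (Proposition 7).

(ii) For arbitrary data, we show that a model of rank at most $r$ with the correct output marginal and nearly maximal likelihood gain yields balanced coherent pairs (Theorem 9). The model need not have a nonnegative factorization. The bound is linear, and its constant does not depend on $r$ or on the numbers of states. It leads to a distribution-free sample bound (Corollary 11).

The first result concerns global or nearly global optimizers. We make no claim that the alternating DBMR iteration finds them.

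After related work and notation, section 3 formulates the two optimization problems. Sections 4 and 5 contain the results, and section 6 concludes. The proof of Theorem 5 is given in the appendices.

### 1.2 Related Work

**Dynamic isoperimetry.** The geometric formulation is due to Froyland [Fro15], and the metric behind the dynamic Laplacian is studied in [KK20]. The small-noise leakage of a fixed smooth set is computed in [SKJ21], and nonlinear eigenproblems for the isoperimetric problem appear in [DFJK23]. To our knowledge, the problem has not been obtained as the limit of a likelihood estimator.

**Continuum limits of cuts.** Convergence of nonlocal energies to perimeters is a well-developed subject [AB98, EO15]. We borrow the use of coarea formulas and convexity from work on submodular energies [CGL10]. The consistency theorems for balanced cuts of random geometric graphs in [GSB+16, MP20] assume that a neighborhood contains a number of points growing faster than the logarithm of the sample size. Our theorem needs no logarithm. We remove it by a Peierls-type count of poorly sampled clusters. Percolation arguments are used for a related planar problem in [BP22].

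**Likelihood and clustering.** The effect of hard assignments on cluster sizes was analyzed in [KMN97], and [RW10] relates an information objective to graph cuts. Rank-constrained likelihood for Markov chains is studied in [LWZ18] under entrywise bounds on the transition matrix. The sensitivity of normalized spectral clustering to small components, and its repair by regularization, are discussed in [ZR18].

**Cheeger inequalities.** Higher-order Cheeger inequalities bound the expansion of $r$ sets by the square root of an eigenvalue [LGT14, Li26]. Theorem 9 replaces the eigenvalue by a likelihood. Its rounding step adapts the correlated sampling of [KT02].

## 2 Notation

We write $[r]=\{1,\dots,r\}$ and fix $r\ge2$. A matrix is *left stochastic* if its columns are probability vectors, and $D_p$ is the diagonal matrix with diagonal $p$. Partitions have $r$ labeled, possibly empty, elements. We use
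$$\eta(t)=-t\log t,\qquad h(t)=\eta(t)+\eta(1-t),\qquad \psi(a,b)=a\log(1+b/a).$$
With $\psi(0,b)=0$, the function $\psi$ is continuous, concave, positively homogeneous and nondecreasing in both arguments on $[0,\infty)^2$.

The volume of $E\subset\mathbb R^d$ is $|E|$, and convergence of sets means $L^1$ convergence of their indicators. For sets of finite perimeter, their reduced boundaries $\partial^*E$ and functionals of measures we refer to [AFP00]. The constants $c,C>0$ may change from line to line.

## 3 Likelihood-based coherent sets

### 3.1 Problem setup

The data are $S$ independent transitions from inputs in $[n]$ to outputs in $[m]$. Let $N_{ij}$ count the transitions from $j$ to $i$. Let $p$, $q$ and $P$ be the empirical input distribution, output distribution and transition matrix, so that $P_{ij}p_j=N_{ij}/S$. Unobserved states are left out of all matrices and may be assigned to any partition element. The classical approach uses the leading singular vectors of $\widetilde P=D_q^{-1/2}PD_p^{1/2}$.

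**Definition 1 (Deficit):** The *deficit* of a left stochastic matrix $\Lambda\in\mathbb R^{m\times n}$ is
$$\Delta(\Lambda)=\log r-\sum_{i,j}P_{ij}p_j\log\frac{\Lambda_{ij}}{q_i}.$$

The sum is the gain in log-likelihood per sample over the model in which the output ignores the input.

A partition $\mathcal E=(E_k)$ of $[n]$ defines a DBMR model. Its column $j\in E_k$ is the $p$-weighted average $\lambda_{\bullet k}$ of the columns of $P$ in $E_k$. We write $\Delta(\mathcal E)$ for its deficit. The associated output partition $\mathcal F=(F_k)$ assigns $i$ to a label $k$ that maximizes $\lambda_{ik}$. The DBMR objective is maximized by a model of this form [GH17, PKNK23], so DBMR can be stated as follows.

> **Problem 1 (DBMR).** Given $N$, find a partition $\mathcal E$ that attains $\Delta^*=\min_{\mathcal E}\Delta(\mathcal E)$.

Expanding the logarithm gives
$$\Delta(\mathcal E)=\sum_{k}p(E_k)\log\big(r\,p(E_k)\big)+\sum_kH(E_k),\qquad H(E):=\sum_i\psi\Big(\sum_{j\in E}\frac{N_{ij}}S,\sum_{j\notin E}\frac{N_{ij}}S\Big).\tag{1}$$
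The first sum is the Kullback–Leibler divergence of the masses from the uniform distribution. The second is the conditional entropy of the label given the output.

### 3.2 Maps with small noise

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex with $|\Omega|=1$. Let $T:\Omega\to\Omega$ be a volume-preserving bi-Lipschitz bijection, for instance the flow map of an incompressible fluid. We observe $S$ independent copies of a pair $(X,Y)$ with noise level $\varepsilon$, and record the boxes in which $X$ and $Y$ lie. The numbers $S$ and $n=m$ depend on $\varepsilon$, which tends to zero along a sequence.

**Assumption 2:**

(a) Both $X$ and $Y$ are uniformly distributed on $\Omega$.

(b) The conditional laws $\kappa_{\varepsilon,y}$ of $(X-y)/\varepsilon$ given $Y=T(y)$ have uniformly bounded second moments. They converge in total variation, locally uniformly in $y\in\Omega$, to laws $\kappa_y$.

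(c) The laws $\kappa_y$, $y\in\overline\Omega$, have probability densities $\varrho_y(w)$ that are jointly continuous in $(y,w)$, with $\varrho_y(0)>0$.

(d) Input and output space are each divided into $m$ boxes of volume $1/m$ and diameter at most $Cm^{-1/d}$, and $m\varepsilon^d\to\infty$.

**Example 3 (Perturbed flow maps):** Let $\Omega$ be a rectangle and $T$ a volume-preserving $C^1$ diffeomorphism of $\overline\Omega$. For a uniform point $x$, put $X=x+\varepsilon\xi$ and $Y=T(x)+\varepsilon\xi'$, both reflected back into $\Omega$. Here $\xi,\xi'$ are independent, and either standard Gaussian or uniform on $[-1,1]^d$. The latter is the perturbation used for the double gyre in [PKNK23].

Reflected perturbations are symmetric Markov kernels. Hence (a) holds, and given $Y$ we obtain $X$ by perturbing, applying $T^{-1}$ and perturbing again. Linearizing $T^{-1}$ shows that $\kappa_y$ is the law of $\xi+DT(y)^{-1}\xi'$. The convergence holds in total variation because $\xi$ has a density. The moment bound follows from the Lipschitz property, and (c) is immediate.

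**Definition 4 (Dynamic perimeter):** For $y\in\overline\Omega$ and $\nu\in\mathbb R^d$ let
$$\vartheta(y,\nu)=\int_{\mathbb R}h\big(\kappa_y\{w:\langle w,\nu\rangle>t\}\big)\,dt .$$
For a partition $\mathcal E$ of $\Omega$ into sets of finite perimeter, with interface normal $\nu$, let
$$\operatorname{Per}(\mathcal E)=\sum_{k<l}\int_{\Omega\cap\partial^*E_k\cap\partial^*E_l}\vartheta(y,\nu(y))\,d\mathcal H^{d-1}(y).$$

> **Problem 2 (Dynamic isoperimetry).** Minimize $\operatorname{Per}(\mathcal E)$ over all partitions of $\Omega$ with $|E_1|=\dots=|E_r|=1/r$.

By Lemma 13, $\vartheta(y,\cdot)$ is a norm that depends continuously on $y$. The direct method therefore yields a minimizer. We denote the minimum by $\operatorname{Per}^*$.

## 4 The isoperimetric limit of DBMR

We identify sets of states with unions of boxes.

**Theorem 5 (DBMR and dynamic isoperimetry):** Let Assumption 2 hold, with $T$ and $r$ fixed.

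(a) If $S/m\to\infty$, then $\Delta^*/\varepsilon\to\operatorname{Per}^*$ in probability. Moreover, let $\mathcal E^\varepsilon$ be any data-dependent partitions with $(\Delta(\mathcal E^\varepsilon)-\Delta^*)/\varepsilon\to0$ in probability, and let $\mathcal F^\varepsilon$ be their output partitions. Then
$$\inf_{\mathcal E\text{ solves Problem 2}}\ \sum_{k=1}^r\Big(|E_k^\varepsilon\triangle E_k|+|F_k^\varepsilon\triangle T(E_k)|\Big)\longrightarrow0\quad\text{in probability.}\tag{2}$$

(b) If $S/m$ stays bounded, then (2) fails for a suitable choice of exact solutions of Problem 1.

*Proof.* See Appendix C. ∎

**Remark 6:**

(a) For the Gaussian noise of Example 3,
$$\vartheta(y,\nu)=c_*\sqrt{|\nu|^2+|DT(y)^{-\top}\nu|^2},\qquad c_*=\int_{\mathbb R}h(\Phi(t))\,dt,$$
where $\Phi$ is the normal distribution function. The number $|DT^{-\top}\nu|$ is the factor by which $T$ stretches a surface element. Thus $\operatorname{Per}$ is a multiple of the perimeter in the geometry of the dynamic Laplacian [KK20]. It uses the quadratic mean of the initial and final area elements where [Fro15] uses the arithmetic mean. These means differ by a factor of at most $\sqrt2$.

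(b) The theorem gives a precise form to the size sensitivity conjectured in [PKNK23]. A fixed imbalance costs a constant in (1), whereas an interface costs $O(\varepsilon)$, so equal volume becomes a constraint. The same mechanism is a limitation: in the limit, a vortex of volume below $1/r$ cannot form a partition element by itself.

(c) DBMR optimizes over input partitions only, but by (2) it recovers both members of each coherent pair.

The classical approach needs more data.

**Proposition 7:** Let Assumption 2 hold, with $S/m\to\infty$ and $S\le\frac15m\log m$. With probability tending to one, the $r$ leading singular values of $\widetilde P$ equal one. Furthermore, there is a set of volume $1-o(1)$ on which $D_p^{-1/2}\tilde e$ is constant for every right singular vector $\tilde e$ with singular value one.

*Proof.* Consider the bipartite graph of observed transitions. By the equality case of Jensen's inequality, $\tilde e$ has singular value one exactly if $D_p^{-1/2}\tilde e$ is constant on its components.

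Call a sample *isolated* if no other sample shares its input box or its output box. Each isolated sample is a component. Their number has mean at least $S(1-2/m)^{S-1}\ge cSm^{-2/5}$. Replacing one sample changes this number by at most three, so its variance is $O(S)$ by the Efron–Stein inequality. Since $\sqrt S\,m^{-2/5}\to\infty$, the number tends to infinity in probability.

Now count unobserved input boxes as components too. If $E$ is the input part of a union of components, then $H(E)=0$. By Proposition 14, every limit of such sets has zero perimeter, hence volume zero or one. If the largest component had volume bounded away from one, some union would have volume bounded away from both values. ∎

In this range, clustering the features $D_p^{-1/2}\tilde e$ puts almost the whole domain into one set, while DBMR solves Problem 2. The proposition does not concern regularized spectral methods.

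## 5 Relations between low rank likelihood and coherence

We return to arbitrary data and let $(X,Y)$ have the joint law $P_{ij}p_j$.

**Definition 8 (Coherence defect):** For partitions $\mathcal E$ of $[n]$ and $\mathcal F$ of $[m]$, put $w_k=\mathbb P[X\in E_k,Y\in F_k]$ and
$$\phi(\mathcal E,\mathcal F)=\Big(1-\sum_kw_k\Big)+\sum_k\big(\sqrt{w_k}-r^{-1/2}\big)^2=2-2\sum_k\sqrt{w_k/r}.$$

The first term is the leakage and the second measures imbalance.

**Theorem 9 (Linear Cheeger inequality):**

(a) Let $\Lambda$ be left stochastic of rank at most $r$, with $\Lambda p=q$. Then there are partitions with $\phi(\mathcal E,\mathcal F)\le50\,\Delta(\Lambda)$.

(b) If $\phi=\phi(\mathcal E,\mathcal F)\le\frac12$, then $\Delta(\mathcal E)\le\phi\log(e^3r^2/\phi)$.

*Proof.* (a) We may assume that $\delta:=\Delta(\Lambda)$ is finite. We write $x$ for inputs and $y$ for outputs.

*Step 1: Splitting the deficit.* Let $f(x,y)=\Lambda_{yx}/q_y$ and $a(x)=f(x,\cdot)/\sqrt r\in L^2(q)$. These vectors span a space $W$ of dimension at most $r$. Define $b(y)\in W$ by $\langle g,b(y)\rangle=g(y)/\sqrt r$ for $g\in W$. Then $f(x,y)=r\langle a(x),b(y)\rangle$ and $\mathbb E|b(Y)|^2=\dim W/r\le1$.

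The kernel $K(x,x')=r\langle a(x),a(x')\rangle$ has nonnegative entries and is positive semidefinite. Since $\Lambda p=q$, it defines a Markov operator on $L^2(p)$. It has at most $r$ nonzero eigenvalues, all in $[0,1]$, so $\mathbb E|a(X)|^2=\operatorname{tr}K/r\le1$.

With $u=a/|a|$ and $v=b/|b|$ we obtain $\delta=\delta_1+\delta_2+\delta_3$, where
$$\delta_1=-\mathbb E\log|a(X)|,\qquad\delta_2=-\mathbb E\log|b(Y)|,\qquad\delta_3=-\mathbb E\log\langle u(X),v(Y)\rangle$$
are nonnegative. Consequently,
$$\mathbb E|a(X)|\ge e^{-\delta_1},\qquad\mathbb E(|a(X)|-1)^2\le2\delta_1,\qquad\mathbb E|u(X)-v(Y)|^2\le2\delta_3.\tag{3}$$

Put $c(x,x')=\langle u(x),u(x')\rangle\in[0,1]$. Given $X$, draw $X^*$ from $K(X,\cdot)p$. The matrix $M=\mathbb E\big[|a(X)|\,u(X)u(X)^\top\big]$ has rank at most $r$, so
$$\mathbb E\,c(X,X^*)=r\|M\|_F^2\ge(\operatorname{tr}M)^2\ge1-2\delta_1.\tag{4}$$
Equivalently, $\mathbb E|u(X)-u(X^*)|^2\le4\delta_1$.

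*Step 2: A random partition.* Draw independent pivots $x_1,x_2,\dots$ from the law $\pi\propto p\,|a|$ and independent uniform thresholds $s_t\in[0,1]$. Assign $x$ to the cell $E_t$ of the first $t$ with $s_t<c(x,x_t)$. The pivot of $x$ then has law $K(x,\cdot)p$.

Write $c_x=c(x,\cdot)$. Two states $x,x'$ are separated with probability
$$\frac{\int|c_x-c_{x'}|\,d\pi}{\int\max(c_x,c_{x'})\,d\pi}\le\frac{\int c_x(1-c_{x'})\,d\pi}{\int c_x\,d\pi}+\frac{\int c_{x'}(1-c_x)\,d\pi}{\int c_{x'}\,d\pi}.$$
Hence an exchangeable pair $(X,X')$ is separated with probability at most $\mathbb E|u(X^*)-u(X')|^2$, where $X^*$ and $X'$ are independent given $X$. We apply this twice.

First let $X'$ be a conditionally independent copy of $X$ given $Y$. By (3), $\mathbb E|u(X)-u(X')|^2\le4\delta_3$. The separation probability is therefore at most $(2\sqrt{\delta_1}+2\sqrt{\delta_3})^2\le8\delta$. Put each $y$ into the set $F_t$ for which $\mathbb P[X\in E_t\mid Y=y]$ is largest. The probability that $X$ and $Y$ have different labels is at most that of separating $X$ from $X'$, so its expectation is at most $8\delta$.

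Next let $X'$ be a conditionally independent copy of $X^*$ given $X$. By (4), the separation probability is at most $8\delta_1$. For a fixed partition, the probability of no separation is $\sum_tp(E_t)\beta_t$, where
$$\beta_t=\langle 1_{E_t},K1_{E_t}\rangle_{L^2(p)}/p(E_t)\in[0,1],\qquad\sum_t\beta_t\le\operatorname{tr}K\le r .$$
Thus the $r$ heaviest cells have expected total mass at least $1-8\delta$.

*Step 3: Balance.* Let $\xi=c(X,x_t)$ if $X\in E_t$, $Y\in F_t$ and $E_t$ is one of the $r$ heaviest cells. Let $\xi=0$ otherwise. By (4) and Step 2, we can fix a realization of the partition with $\mathbb E(1-\xi)\le18\delta$.

For such a heavy cell put $g_t(x)=\mathbb P[X\in E_t,Y\in F_t\mid X=x]\in[0,1]$. Then
$$\big|\mathbb E[a(X)g_t(X)]\big|^2=\tfrac1r\langle g_t,Kg_t\rangle_{L^2(p)}\le w_t/r .$$
Take the inner product of $\mathbb E[a(X)g_t(X)]$ with $u(x_t)$ and sum over the heavy cells. By (3) and the Cauchy–Schwarz inequality,
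$$\sum_t\sqrt{w_t/r}\ge\mathbb E\big[|a|\xi\big]=\mathbb E\xi+\mathbb E(|a|-1)-\mathbb E\big[(|a|-1)(1-\xi)\big]\ge1-18\delta-\delta-6\delta .$$
Merging the remaining cells into the heavy ones can only increase the $w_t$. Hence $\phi\le50\delta$.

(b) By Fano's inequality, the second sum in (1) is at most $h(\phi)+\phi\log r\le\phi\log(er/\phi)$. For the first sum, apply the elementary inequality $t\log t-t+1\le(2+\log^+t)(\sqrt t-1)^2$ with $t=rp(E_k)\le r$. Since $p(E_k)\ge w_k$, this gives the bound
$$(2+\log r)\Big(2-2\sum_k\sqrt{p(E_k)/r}\Big)\le(2+\log r)\,\phi .$$
Adding the two bounds proves the claim. ∎

**Remark 10:**

(a) The condition $\Lambda p=q$ holds for DBMR models. It also holds for every likelihood maximizer among left stochastic matrices of rank at most $r$, or of nonnegative rank at most $r$. Indeed, rescaling the rows and renormalizing the columns preserves both classes, and stationarity in the row factors reads $\Lambda p=q$.

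(b) Singular values admit no such linear bound. Take $r=2$ and the walk on a cycle of length $n$ that stays or advances with equal probability. Then $1-\sigma_2(\widetilde P)$ is of order $n^{-2}$, but every pair of partitions has $\phi\ge c/n$.

(c) In the setting of Theorem 5(a), the unconstrained rank-$r$ maximum likelihood estimate has deficit at most $\Delta^*$. It therefore yields partitions with empirical defect $O(\varepsilon)$ in probability.

Now let $\phi_{\rm true}$ denote the defect under the law that generated the data, and let $\phi^*$ be its minimum.

**Corollary 11:** Let $t>0$, $\zeta=2\big((m+n)\log r+r\log2+t\big)/S$ and $\bar\phi=\phi^*+\zeta\le\frac14$. With probability at least $1-e^{-t}$ the following holds. For every $\Lambda$ as in Theorem 9(a) with $\Delta(\Lambda)\le\Delta^*$, the resulting partitions satisfy
$$\phi_{\rm true}(\mathcal E,\mathcal F)\le C\,\bar\phi\log(r/\bar\phi),$$
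where $C$ is an absolute constant.

*Proof.* The number $\sqrt\phi$ is the Euclidean distance between the entrywise square roots of $w=(w_1,\dots,w_r,1-\sum w_k)$ and $(1/r,\dots,1/r,0)$. Hence $(\sqrt\phi-\sqrt{\phi_{\rm true}})^2\le D_{\rm KL}(w\,\|\,w_{\rm true})$.

For the empirical distribution of $S$ samples on $r+1$ symbols, [Agr20] proves that $\mathbb E\exp(sD_{\rm KL})\le(1-s/S)^{-r}$ for $0\le s<S$. Take $s=S/2$ and a union bound over the $r^{m+n}$ pairs of partitions. With the stated probability, $(\sqrt\phi-\sqrt{\phi_{\rm true}})^2\le\zeta$ for all of them.

The truly optimal pair then has $\phi\le2\bar\phi$, so Theorem 9(b) bounds $\Delta^*$. Theorem 9(a) and $\phi_{\rm true}\le2\phi+2\zeta$ complete the proof. ∎

This bound is informative once $S$ is a large multiple of $m+n$, depending on $r$. The classical approach can require order $mn$ samples.

**Example 12 (Rare states):** Let $r=2$, let $m=n$ be even, and let $4n\le S=o(n^2)$. Two uniform labels in $\{1,2\}$, one for the input and one for the output, disagree with a small fixed positive probability. On each side, every label has one heavy state and $n/2-1$ light states. Given the labels, each side independently takes a uniform light state with probability $z=(n-2)/S$, and the heavy state otherwise. The true matrix has rank two, and $\phi^*$ is small.

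Each light state has probability $1/S$, and each pair of light states has probability $O(S^{-2})$. A sample is therefore light on both sides and isolated with probability $(1+o(1))z^2e^{-2}$. Two samples are both of this kind with probability at most $(1+o(1))z^4e^{-4}$. Since $Sz^2\to\infty$, the second moment method shows that their number diverges in probability.

The four heavy states lie in one component with probability tending to one. As in Proposition 7, the two leading spectral features then take the same values on the two heavy input states. These states carry at least three quarters of the mass.

## 6 Conclusion and Outlook

For volume-preserving maps with small, resolved noise, the DBMR objective selects partitions of equal volume and least dynamic perimeter. It does so as soon as the number of samples per box diverges. For arbitrary data, a small likelihood deficit at rank $r$ is equivalent, up to a logarithmic factor, to the existence of $r$ balanced coherent pairs.

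Several questions remain. We have identified the exact limit only for DBMR, and not for the unconstrained rank-$r$ estimate. Boxes comparable to the noise, as in the experiments of [PKNK23], are not covered, and there we expect the grid to enter the surface tension. Finally, the limit suggests studying the alternating DBMR iteration as a volume-preserving curvature flow, in analogy with threshold dynamics [EO15].

## Appendix A: A convex extension of the entropy

For a measure $\kappa$ on $\mathbb R^d$ of mass $M\le1$ and an integrable function $g$, define
$$L_\kappa(g)=\int_{\mathbb R}\psi\big(\kappa\{g>t\},\kappa\{g\le t\}\big)\,dt .$$
In particular, $L_\kappa(1_A)=\psi(\kappa(A),\kappa(A^c))$. This is the Choquet–Lovász extension of a submodular set function.

**Lemma 13:**

(a) $L_\kappa(g)$ is nondecreasing in $\kappa$, positively homogeneous in $g$, and unchanged when a constant is added to $g$.

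(b) $L_\kappa$ is convex and satisfies Jensen's inequality for averages of functions. Moreover, $|L_\kappa(g)-L_\kappa(g')|\le2\sup_{\operatorname{supp}\kappa}|g-g'|$.

(c) The function $\vartheta^+(y,\nu)=L_{\kappa_y}(\langle\cdot,\nu\rangle)$ is continuous, convex in $\nu$, and at least $c|\nu|$. It satisfies $\vartheta(y,\nu)=\vartheta^+(y,\nu)+\vartheta^+(y,-\nu)$.

*Proof.* Part (a) is immediate. For (b), insert $\psi(s,M-s)=\int_0^M(\min(s,a)-sa/M)\,da/a$ and integrate in $t$. This gives
$$L_\kappa(g)=\int_0^M\sup_\chi\int\Big(\chi-\frac aM\Big)g\,d\kappa\ \frac{da}a,$$
where the supremum runs over $0\le\chi\le1$ with $\int\chi\,d\kappa=a$. Convexity and Jensen's inequality follow. The Lipschitz bound follows from subadditivity and $L_\kappa(g)\le\operatorname{osc}g$.

For (c), the map $y\mapsto\kappa_y$ is continuous in total variation by Scheffé's lemma. The second moments are bounded by Fatou's lemma, so for unit $\nu$ the integrand is at most $C\min(1,|t|^{-3/2})$. This gives continuity. Positivity follows from $\varrho_y(0)>0$ and compactness, and the last identity from the substitution $t\mapsto-t$. ∎

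Almost every point of $\Omega\cap\partial^*E_k$ lies on the reduced boundary of exactly one other set, with opposite normal [AFP00, Theorem 4.17]. Hence
$$\operatorname{Per}(\mathcal E)=\sum_k\int_\Omega\vartheta^+(y,D1_{E_k}).\tag{5}$$

## Appendix B: Compactness and the lower bound

From now on we replace $Y$ and the output boxes by their preimages under $T$. All boxes then have diameter $o(\varepsilon)$. Let $\mu$ be the law of $(X,Y)$ and $\hat\mu$ the empirical law. Denote the output boxes by $C_i$, and mark one point in every input and output box. The samples for all $\varepsilon$ are realized on one probability space.

**Proposition 14:** Let Assumption 2 hold and $S/m\to\infty$. Every sequence $\varepsilon\to0$ has a subsequence for which the following holds almost surely. Along any further subsequence, any unions $E^\varepsilon$ of input boxes with $H(E^\varepsilon)=O(\varepsilon)$ are relatively compact. If they converge to $E$, then $E$ has finite perimeter and
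$$\int_\Omega\vartheta^+(y,D1_E)\le\liminf H(E^\varepsilon)/\varepsilon .$$

The difficulty is that $H$ has order $\varepsilon$, which may be far below its sampling error. We will charge this error only to cubes near an interface, and erase the small interfaces that exploit gaps in the data.

*Proof.* Choose $s_0\le1$ and $c_0>0$ with $\varrho_y\ge c_0$ on $B(0,2s_0)$ for all $y$. Let $\omega$ be a smooth probability density supported in $B(0,s_0)$, and write $g_\delta(x)=\int\omega(s)g(x+\delta s)\,ds$.

Fix $\tau\in\{\frac15,\frac16,\dots\}$ and $R=1/\tau$. Until Step 5, constants may depend on $\tau$. For $j=0,1,2$, let $\kappa^{(j)}_y$ have density $(\varrho_y-j\tau)_+$ on $B(0,R)$ and zero elsewhere, and put
$$L^{(j)}[g;y]=L_{\kappa_y^{(j)}}\big(g(y+\varepsilon\,\cdot)\big).$$
By uniform continuity, $\kappa_y^{(j+1)}\le\kappa_{y'}^{(j)}$ when $y'$ is close to $y$. For $j=0,1$ and small $\delta$, Lemma 13 therefore gives
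$$L^{(j+1)}[g_\delta;y]\le\int\omega(s)\,L^{(j)}[g;y+\delta s]\,ds.\tag{6}$$

*Step 1: Local sampling errors.* Tile $\mathbb R^d$ by cubes of side $\varepsilon$. For a cube $Q$, let $H_Q(E)$ be the part of the sum $H(E)$ that comes from output boxes marked in $Q$. Let $B^i$ be the union of the input boxes whose marked point is within $R\varepsilon$ of that of $C_i$. Define
$$\operatorname{err}(Q)=\max_E\sum_{C_i\text{ marked in }Q}\big|(\hat\mu-\mu)\big((E\cap B^i)\times C_i\big)\big|,$$
where $E$ ranges over unions of input boxes.

We claim that for every $\zeta>0$ there is a constant $C_\zeta$ such that
$$H_Q(E)\ge\int_QL^{(0)}[1_E;y]\,dy-\zeta\varepsilon^d-C_\zeta\operatorname{err}(Q).\tag{7}$$
This holds for small $\varepsilon$, all $E$, and all cubes in a given compact subset of $\Omega$.

Indeed, monotonicity of $\psi$ allows us to discard the inputs outside $B^i$. By homogeneity and continuity, for every $\zeta'>0$,
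$$\psi(a',b')\ge\psi(a,b)-\zeta'(a+b)-C_{\zeta'}(|a-a'|+|b-b'|).$$
We use this to replace $\hat\mu$ by $\mu$. By Assumption 2, and since the boxes have diameter $o(\varepsilon)$,
$$\mu\big((E\cap B^i)\times C_i\big)=\int_{C_i}\kappa_y^{(0)}\big((E-y)/\varepsilon\big)\,dy+o(1/m),$$
uniformly in $E$ and $i$. The same holds for the complement of $E$. Concavity moves $\psi$ inside the integral over $C_i$. Finally, the union of the boxes marked in $Q$ differs from $Q$ by a volume $o(\varepsilon^d)$. This proves (7).

*Step 2: Faulty families are rare.* Let $\tau'>0$ be a constant depending on $\tau$, to be fixed in Step 3. Call a family $\mathcal A$ of $t=\#\mathcal A$ cubes *faulty* if $\sum_{Q\in\mathcal A}\operatorname{err}(Q)>\tau't\varepsilon^d$, and *sound* otherwise.

Separate the positive and negative terms in this sum. If $\mathcal A$ is faulty, then $|(\hat\mu-\mu)(A)|>\tau't\varepsilon^d/2$ for some set $A$ obtained by choosing, for each cube, a subset of its output boxes and a subset of the nearby input boxes. There are at most $2^{Ctm\varepsilon^d}$ such sets, and each has $\mu(A)\le Ct\varepsilon^d$. Bernstein's inequality and $S/m\to\infty$ give
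$$\mathbb P[\mathcal A\text{ is faulty}]\le e^{-ctS\varepsilon^d}.$$

Call two cubes adjacent if their closures meet. At most $C^t\varepsilon^{-d}$ connected families consist of $t$ cubes that meet $\Omega$. Summing over these families, put
$$\Xi=\varepsilon^d\sum_{\mathcal A\text{ connected and faulty}}(\#\mathcal A)^{d+1}.$$
Since $S\varepsilon^d\to\infty$, we have $\mathbb E\,\Xi\le\sum_{t\ge1}t^{d+1}C^te^{-ctS\varepsilon^d}\to0$.

Pass to a subsequence on which $\Xi\to0$ almost surely for every $\tau$. The rest of the proof is deterministic. Note that connected faulty families have diameter at most $C(\varepsilon\Xi)^{1/(d+1)}\to0$.

*Step 3: Clusters.* Fix open convex sets $U\Subset U'\Subset\Omega$. For $E=E^\varepsilon$ put
$$u=(1_E)_\varepsilon,\qquad v=\min\Big(1,\frac{(u-\tau)_+}{1-2\tau}\Big),\qquad\mathcal M=\{x\in U':\tau\le u(x)\le1-\tau\}.$$
Then $|\nabla v|\le C/\varepsilon$, and $v$ is locally constant on $U'\setminus\mathcal M$.

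Call a cube *active* if it meets $B(x,(R+1)\varepsilon)$ for some $x\in\mathcal M$. A *cluster* is a maximal connected family of active cubes, which we identify with its union. Each of these balls lies in a single cluster.

For $x\in\mathcal M$, both $E$ and its complement occupy a volume of at least $c\varepsilon^d$ in $B(x,s_0\varepsilon)$. By the choice of $s_0$, this implies $L^{(0)}[1_E;y]\ge c$ on that ball. Assign to each active cube one such ball that makes it active. Every point is covered boundedly often, so every cluster satisfies
$$I(\mathcal A):=\int_{\mathcal A}L^{(0)}[1_E;y]\,dy\ge c_1\varepsilon^d\,\#\mathcal A,\qquad c_1=c_1(\tau)>0.$$
Choose $\zeta=\tau c_1/2$ and $\tau'=\zeta/C_\zeta$. Summing (7) over the sound clusters gives
$$(1-\tau)\sum_{\mathcal A\text{ sound}}I(\mathcal A)\le H(E).\tag{8}$$
In particular, the sound clusters have total volume at most $CH(E)$.

Now let $B(y,R\varepsilon)\subset U$. If this ball misses $\mathcal M$, then $L^{(1)}[v;y]=0$. Otherwise, $B(y,\varepsilon)$ and all points of $\mathcal M\cap B(y,R\varepsilon)$ lie in one cluster. Comparing level sets and using (6), we get
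$$(1-2\tau)\,L^{(1)}[v;y]\le L^{(1)}[u;y]\le\int\omega(s)\,L^{(0)}[1_E;y+\varepsilon s]\,ds.\tag{9}$$

*Step 4: Erasing faulty clusters.* A faulty cluster $\mathcal A$ that meets $U$ is compactly contained in $U'$ for small $\varepsilon$. The gradient of $v$ vanishes near its boundary, so $1_{\mathcal A}\nabla v$ is a curl-free field on $\mathbb R^d$. It is the gradient of a Lipschitz function $g_{\mathcal A}$.

As $d\ge2$, we can choose $g_{\mathcal A}$ to vanish outside a ball of radius $C\varepsilon\,\#\mathcal A$. Then $\|g_{\mathcal A}\|_{L^1}\le C\varepsilon^d(\#\mathcal A)^{d+1}$. Subtract all these functions from $v$ and call the result $\bar v$. In $U$, the gradient of $\bar v$ equals $\nabla v$ on sound clusters and vanishes elsewhere. Thus (8) and (9) yield
$$\int_U|\nabla\bar v|\le\frac{CH(E)}\varepsilon,\qquad\int_{\{y:\,B(y,R\varepsilon)\subset U\}}L^{(1)}[\bar v;y]\,dy\le\frac{H(E)}{(1-\tau)(1-2\tau)}.\tag{10}$$

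We also have
$$\|\bar v-1_E\|_{L^1(U)}\le2\tau+C\big(\Xi+H(E)\big).\tag{11}$$
To see this, note that the last term covers the active cubes and the functions $g_{\mathcal A}$. At any other point $x\in U$, either $u<\tau$ or $u>1-\tau$ holds throughout $B(x,\varepsilon)$, and $v(x)$ is $0$ or $1$ accordingly. Let $A$ be the set of points of the first kind that lie in $E$. Then $(1_A)_\varepsilon\le\tau$ everywhere, so $|A|\le\tau$. The points of the second kind outside $E$ are treated in the same way.

*Step 5: Passing to the limit.* By (10) and (11), the functions $\bar v$ are bounded in $BV(U)$ and hence relatively compact in $L^1(U)$. Since $\tau$ and $U$ are arbitrary, (11) shows that the sets $E^\varepsilon$ are relatively compact.

Suppose that $E^\varepsilon\to E$, and pass to a subsequence with $H(E^\varepsilon)/\varepsilon\to\ell$, the lower limit. We may assume that $\bar v\to v^\tau$ in $L^1(U)$, where $\|v^\tau-1_E\|_{L^1(U)}\le2\tau$.

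Fix an open set $V\Subset U$ and a small $\delta$. Then $\bar v_\delta\to(v^\tau)_\delta$ in $C^1$ near $\overline V$. Put $\vartheta_\tau(y,\nu)=L_{\kappa_y^{(2)}}(\langle\cdot,\nu\rangle)$. By Lemma 13,
$$\varepsilon^{-1}L^{(2)}[\bar v_\delta;y]\to\vartheta_\tau\big(y,\nabla(v^\tau)_\delta(y)\big)\quad\text{uniformly on }V.$$
Combining this with (6) and (10) gives
$$\int_V\vartheta_\tau\big(y,\nabla(v^\tau)_\delta\big)\,dy\le\frac{\ell}{(1-\tau)(1-2\tau)}.$$

The functions $\vartheta_\tau$ are continuous, and convex and positively homogeneous in $\nu$. They increase to $\vartheta^+$ as $\tau\downarrow0$, and they are at least $c|\nu|$ for small $\tau$. By Reshetnyak's theorem [AFP00, Theorem 2.38], their integrals are lower semicontinuous under weak-* convergence of gradients.

First let $\delta\to0$. Next replace $\vartheta_\tau$ by a fixed $\vartheta_{\tau_0}\le\vartheta_\tau$ and let $\tau\to0$. This yields $\int_V\vartheta_{\tau_0}(y,D1_E)\le\ell$. Finally let $\tau_0\to0$ and $V\uparrow\Omega$. ∎

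## Appendix C: Proof of Theorem 5

*Step 1: Polyhedral competitors.* We use the following result of [BCG17]. Every finite partition of a bounded Lipschitz domain into sets of finite perimeter is a limit of polyhedral partitions whose total interface areas converge to its own. By (5) and Reshetnyak's continuity theorem [AFP00, Theorem 2.39], the values of $\operatorname{Per}$ converge as well.

Apply this to a solution of Problem 2, and suppose that the volumes of an approximation are off by $\delta$ in total. We move a volume $a\le\delta$ from a set that is too large to one that is too small as follows. By averaging and shrinking, there is a cube of volume at most $2r\delta$ that meets the large set in volume exactly $a$. Relabel this intersection. New interfaces lie on the boundary of the cube, so $r$ such moves restore equal volumes at a cost of $O(\delta^{1-1/d})$.

Hence there are polyhedral partitions $\mathcal E$ with equal volumes and with $\operatorname{Per}(\mathcal E)$ arbitrarily close to $\operatorname{Per}^*$.

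*Step 2: Upper bound.* Fix such a partition, with interface $J$. Give each input box the label of its marked point, and call the result $\mathcal G=(G_k)$. It differs from $\mathcal E$ only within distance $O(m^{-1/d})$ of $J$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the first sum in (1) has expectation $O(S^{-1}+m^{-2/d})=o(\varepsilon)$.

Let $a_k(y)=\mathbb P[X\in G_k\mid Y\in C_i]$ for $y\in C_i$. By concavity of $\psi$,
$$\mathbb E\sum_kH(G_k)\le\int_\Omega\sum_k\eta(a_k(y))\,dy .$$
By the second moment bound and the convexity of $\Omega$, the integrand is at most $C\min\big(1,(\varepsilon/\operatorname{dist}(y,J))^{3/2}\big)$. The points whose nearest point in $\overline J$ lies on the relative boundary of a face therefore contribute $O(\varepsilon^{3/2})$.

The other points can be written as $y=x+\varepsilon t\nu(x)$ with $x\in J$. For almost every $x$ and every $t$, Assumption 2 shows that the integrand converges to $h(\kappa_x\{w:\langle w,\nu(x)\rangle>-t\})$. Dominated convergence gives $\limsup\mathbb E\Delta(\mathcal G)/\varepsilon\le\operatorname{Per}(\mathcal E)$, and hence
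$$\limsup\mathbb E\Delta^*/\varepsilon\le\operatorname{Per}^*.\tag{12}$$

*Step 3: Convergence of the input sets.* Hoeffding's inequality and a union bound over the $4^m$ pairs of unions of boxes give
$$\max_{E,F}|(\hat\mu-\mu)(E\times F)|\to0\quad\text{in probability.}\tag{13}$$
It suffices to prove the assertions along a subsequence of any given subsequence. We may thus assume that (13) and the conclusion of Proposition 14 hold almost surely.

Partitions with deficit $O(\varepsilon)$ then have convergent subsequences. By (1) and (13), each limit has equal volumes. By (1), (5) and Proposition 14, its dynamic perimeter is at most the lower limit of the deficits divided by $\varepsilon$.

Therefore $\liminf\Delta^*/\varepsilon\ge\operatorname{Per}^*$ almost surely. Since $\Delta^*\ge0$, this and (12) imply $\Delta^*/\varepsilon\to\operatorname{Per}^*$ in $L^1$. Along a further subsequence, $\Delta(\mathcal E^\varepsilon)/\varepsilon\to\operatorname{Per}^*$ almost surely. Every limit point $\mathcal E$ of $\mathcal E^\varepsilon$ then solves Problem 2.

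*Step 4: Convergence of the output sets.* Assigning each output box its most frequent label has empirical error at most $\sum_kH(E_k^\varepsilon)\to0$. The rule defining $\mathcal F^\varepsilon$ divides these frequencies by $p(E^\varepsilon_k)\to1/r$, so its empirical error also tends to zero. By (13), the probability under $\mu$ that $X$ and $Y$ receive different labels tends to zero.

Let $\mathcal E^\varepsilon\to\mathcal E$. Both $X$ and $Y$ are uniform, and $X-Y\to0$ in probability. Approximating $1_{E_k}$ in $L^1$ by continuous functions shows that $\mathbb P[1_{E_k}(X)\ne1_{E_k}(Y)]\to0$. Hence $|F_k^\varepsilon\triangle E_k|\to0$. Undoing the pullback by $T$ gives (2) and proves part (a).

*Step 5: Necessity.* If $S/m$ is bounded, the number of unobserved input boxes has mean $m(1-1/m)^S\ge cm$ and variance $O(m)$. Their labels do not affect $\Delta$. Starting from any solution of Problem 1, give them all the label $1$, or all the label $2$. With probability tending to one, the two resulting values of $|E_1^\varepsilon|$ differ by at least $c/2$. The one farther from $1/r$ violates (2), which proves part (b). ∎
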